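# Arbitrary Fibers from Capture-Recapture Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Schofield and Bonner (2015) consider a closed population study that is reported only through the sufficient statistics of models M$_t$, M$_h$ and M$_b$. They compute a Markov basis for $K=4$ occasions. We ask how many capture histories a single move must be able to change when $K$ is arbitrary, and show that the answer is $2^{\Theta(K)}$. The lower bound holds even if every individual is caught exactly three times. We also show that the solution set of any system $Bz=b$ in nonnegative integers, with $B$ nonnegative and no zero column, occurs as a fiber. It is therefore NP-complete to decide whether a published summary could have come from any data at all. The cause is the single statistic $M_\cdot$ from model M$_b$. Moves involving two individuals suffice if the terms of $M_\cdot$ are reported separately, or if the sampler may exceed $M_\cdot$ by at most $3K$. A tolerance of order $K$ is necessary.

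## 1 Introduction

Capture-recapture studies are often reported through summary statistics. For human populations this may be a condition of access, since a capture history records the lists on which a person appears. The classical summaries for a closed population are those of Otis et al. (1978):

- the number $n_j$ caught on occasion $j$, from model M$_t$;
- the number $f_k$ caught exactly $k$ times, from model M$_h$;
- the sum $M_\cdot=M_1+\dots+M_K$, from model M$_b$, where $M_j$ is the number marked before occasion $j$.

Our starting point is Section 4 of Schofield and Bonner (2015) (hereafter SB2015), where the combined summary $y=(f,n,M_\cdot)$ is analyzed with the latent multinomial model of Link et al. (2010). The unknown vector $x$ of history counts satisfies
$$
y=A_Kx \tag{1}
$$
for a known $(2K+1)\times(2^K-1)$ matrix $A_K$. To sample $x$ by Markov chain Monte Carlo, one needs moves that connect the nonnegative integer solutions of (1). For $K=4$, SB2015 found a Markov basis of 16 moves by computer and showed that no lattice basis can replace it.

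There are good reasons to expect a simple basis for every $K$. If $M_\cdot$ is dropped, the problem concerns binary matrices with fixed margins, and exchanges between two individuals suffice (Ryser, 1957). The other two models in SB2015 have explicit bases for all $K$. In particular, Bonner et al. (2016) connect the band misreading model with moves that change two histories. Hara and Takemura (2010) give a related model for binary sequences in which moves changing three sequences suffice at every length.

To see what can go wrong, consider two studies with $K=11$ and five individuals. Each history is written as its set of capture occasions:
$$
\begin{array}{lllll}
\{1,5,6\},&\{1,5,6\},&\{3,5,6\},&\{3,5,6\},&\{9,10,11\};\\[2pt]
\{1,3,5\},&\{1,3,6\},&\{5,6,9\},&\{5,6,10\},&\{5,6,11\}.
\end{array} \tag{2}
$$
The studies have the same $n$ and $f$, and both have $M_\cdot=38$. We will show that no third data set has this summary. A sampler must therefore change all five histories at once. With six further occasions, the number can be more than doubled, and this can be repeated indefinitely.

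The closest earlier results concern contingency tables. De Loera and Onn (2006a,b) showed that fibers of three-way tables with fixed two-way margins can be arbitrary, and Sullivant (2005) constructed exponentially large gaps in multi-way tables. Those constructions rely on many fixed higher-order margins. Here we have only the row and column sums of a binary matrix and one further number, so a different construction is needed. To our knowledge, the behavior of (1) for general $K$ has not been studied.

Section 2 gives the definitions and Section 3 states the main results. Section 4 develops example (2), and Section 5 gives two ways to recover simple moves. The longer proofs are in the supplementary materials.

## 2 Background on fibers and trades

A *history* is a nonempty set $S\subseteq\{1,\dots,K\}$, with first capture $t(S)=\min S$. A *data set* is a vector $x=(x_S)$ of counts in $\mathbb N=\{0,1,\dots\}$. We also regard it as a list of the histories of $r=\sum_Sx_S$ individuals. The statistics in (1) are
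$$
n_j=\sum_{S\ni j}x_S,\qquad f_k=\sum_{|S|=k}x_S,\qquad M_\cdot=\sum_S\{K-t(S)\}\,x_S .
$$
We write $u_j$ for the number of individuals first caught on occasion $j$, so that $M_j=u_1+\dots+u_{j-1}$.

The *fiber* $\mathcal F_y$ is the set of data sets satisfying (1). A *move* is an integer vector in $\ker A_K$. A *Markov basis* is a finite set of moves that connects every fiber when its elements are added or subtracted one at a time without creating a negative count (Diaconis and Sturmfels, 1998).

The *degree* of a move is the sum of its positive entries, which is the number of histories it replaces. The *Markov degree* $\operatorname{md}(K)$ is the least $d$ for which the moves of degree at most $d$ form a Markov basis.

A *trade* replaces the histories $S,T$ of two individuals by two histories with the same union, the same intersection and the same pair of sizes. Trades preserve $n$ and $f$, and are the steps used by Verhelst (2008) and Strona et al. (2014). A *swap* is a trade in which two individuals exchange one occasion each.

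The earlier of the two first captures in a trade is $\min(S\cup T)$, which cannot change. Hence a trade preserves $M_\cdot$ if and only if it preserves $u$. For example, the two solutions that SB2015 give for their diabetes data have
$$
u=(629,567,5659,652)\quad\text{and}\quad u=(629,599,5595,684).
$$
Both have $M_\cdot=8680$, but no sequence of trades inside the fiber can join them.

## 3 The Combined Summary and Arbitrary Fibers

We first show that a summary can encode a general system of integer equations.

**Theorem 1.** *Let $B\in\mathbb N^{p\times m}$ have no zero row or column, with $m\ge2$, and let $b\in\mathbb N^p$. Put $s=m+\sum_{e,i}B_{ei}$ and $W=\sum_eb_e$. There are $K\le3s^2$, an integer vector $y$ and histories $H_1,\dots,H_m$ such that*
$$
x\longmapsto(x_{H_1},\dots,x_{H_m})
$$
*is a bijection from $\mathcal F_y$ to $\{z\in\mathbb N^m:Bz=b\}$. The summary specifies $(s+1)W$ individuals, each caught exactly $s$ times. It can be computed in time polynomial in $s$ and the binary length of $b$.*

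**Corollary 1.** *(i) Deciding whether $\mathcal F_y$ is nonempty is NP-complete, even when $y$ is written in unary. (ii) Every finite nonempty set $E\subset\mathbb N$ is the set of values taken by one history count on some fiber.*

*Proof.* For (i), a list of histories is a certificate. Hardness follows by applying Theorem 1 to exact cover (Karp, 1972), in which $B$ is binary and $b=(1,\dots,1)$. For (ii), apply it to the equations
$$
z+\sum_{a\in E}(\max E-a)z_a=\max E,\qquad \sum_{a\in E}z_a=1 .\qquad\square
$$

Thus even finding a starting value for the sampler is hard in general. Part (ii) is the analogue of a consequence drawn for tables by De Loera and Onn (2006a). It matters when summaries are used to protect privacy, because a count with widely separated bounds may still have only two possible values.

Our second result determines the order of growth of the moves.

**Theorem 2.** *For $K\ge11$,*
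$$
3\cdot2^{\lfloor(K-5)/6\rfloor}-1\;\le\;\operatorname{md}(K)\;\le\;(14K+2)(K+1)\,12^{2K+1}.
$$
*In particular, $\operatorname{md}(K)=2^{\Theta(K)}$. The lower bound is forced by a fiber with exactly two elements, in which every individual is caught three times.*

The general determinant bound (Sturmfels, 1996, Chapter 4), combined with Hadamard's inequality, gives only $K^{O(K)}$. We improve it by first using trades to reach a data set whose histories, taken in order, change only $O(K)$ times in total.

Theorem 1 and the lower bound in Theorem 2 use the same device. We space the occasions so that a minimal value of $M_\cdot$ rules out all but a chosen list of histories.

Start with ordered *slots* $1,\dots,R$ having integer costs $v_1,\dots,v_R$. The cost $v(S)$ of a set of slots is the sum of its costs. Fix $s<R$ and put $\ell=R-s+1$. For $i\le\ell$, let $\sigma_i$ be the least cost of a set of $s$ slots whose first slot is $i$. Suppose that
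$$
\sigma_1<\sigma_2<\dots<\sigma_\ell . \tag{3}
$$
Choose a set $\Lambda\subseteq\{1,\dots,\ell\}$ containing $1$ and $\ell$. Place slot $i\le\ell$ on occasion
$$
o_i=\begin{cases}2(\sigma_i-\sigma_1)+1,&i\in\Lambda,\\ 2(\sigma_i-\sigma_1),&i\notin\Lambda.\end{cases}
$$
Place the other $s-1$ slots on the occasions immediately after $o_\ell$. By (3), the order of the slots is preserved. The last occasion is $K=2(\sigma_\ell-\sigma_1)+s$.

We identify each slot with its occasion. A set of $s$ slots is *admissible* if its first slot $i$ lies in $\Lambda$ and its cost is $\sigma_i$.

**Lemma 1.** *Consider a data set of $r$ individuals, each caught $s$ times, with no captures outside the slots. Then*
$$
M_\cdot\;\ge\;(K-1+2\sigma_1)\,r-2\sum_{i=1}^Rv_i\,n_{o_i}, \tag{4}
$$
*with equality if and only if all its histories are admissible.*

*Proof.* If $S$ has first slot $i$, then
$$
t(S)=o_i\le2(\sigma_i-\sigma_1)+1\le2\{v(S)-\sigma_1\}+1.
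$$
Equality holds throughout exactly when $S$ is admissible. Subtract from $K$ and sum over individuals. $\square$

The right side of (4) depends only on $n$ and $f$. A summary that attains it therefore permits only admissible histories anywhere in its fiber.

The empty occasions in this construction can be removed by adding one individual caught on all $K$ occasions. That individual is identified by $f_K=1$, so the rest of the fiber is unchanged.

## 4 Example: Three Captures per Individual

Here we prove the lower bound in Theorem 2. Take $s=3$ and $L\ge1$, with slots
$$
c_0,\ c_1,\ a_1,\ b_1,\ \dots,\ a_L,\ b_L,\ e_1,\ e_2,\ e_3 .
$$
Give $c_0$ cost $0$ and $c_1$ cost $1$. Give $a_l$ and $b_l$ cost $l$, and each $e_k$ cost $L+1$. The values of $\sigma$ at $c_0,c_1,a_l,b_l,e_1$ are
$$
2,\quad3,\quad3l+1,\quad3l+2,\quad3L+3,
$$
so (3) holds and $K=6L+5$. Let $\Lambda=\{c_0,c_1,a_1,\dots,a_L,e_1\}$. The table lists all the admissible histories and defines a vector $z$ supported on them.

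| Admissible histories | Entry of $z$ for each |
|---|---|
| $\{e_1,e_2,e_3\}$ | $1$ |
| $\{a_L,b_L,e_k\}$, $k=1,2,3$ | $-1$ |
| $\{a_l,b_l,a_{l+1}\}$ and $\{a_l,b_l,b_{l+1}\}$, $1\le l<L$ | $3(-2)^{L-1-l}$ |
| $\{c_0,a_1,b_1\}$ and $\{c_1,a_1,b_1\}$ | $-(-2)^L$ |
| $\{c_0,c_1,a_1\}$ and $\{c_0,c_1,b_1\}$ | $-(-2)^{L-1}$ |

We claim that the vectors on these histories with total zero on every occasion are exactly the multiples of $z$. Suppose that such a vector has entry $\lambda$ at $\{e_1,e_2,e_3\}$. The totals at the $e_k$ force the entries $-\lambda$ in the second row.

If the entries for histories beginning at $a_{l+1}$ sum to $T$, then the totals at $a_{l+1}$ and $b_{l+1}$ force both histories beginning at $a_l$ to have entry $-T$. This gives the third row. It also shows that the entries for histories beginning at $a_1$ sum to $-3(-2)^{L-1}\lambda$.

The remaining histories are the four triples in $\{c_0,c_1,a_1,b_1\}$. Their incidence matrix is nonsingular, so the totals at these four slots determine their entries. Substitution gives the last two rows and proves the claim.

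Every history has three captures, so the entries of $z$ sum to zero. Write $z=z^+-z^-$ for its positive and negative parts, and set $y=A_Kz^+$. By Lemma 1 and the claim, $\mathcal F_y$ consists of the nonnegative vectors $z^++\lambda z$ with $\lambda$ an integer. Only $\lambda=0$ and $\lambda=-1$ are possible, so
$$
\mathcal F_y=\{z^+,z^-\}.
$$
Every Markov basis must therefore contain $z$ or $-z$. Its degree is
$$
\tfrac12\left\{1+3+6(2^{L-1}-1)+2\cdot2^L+2\cdot2^{L-1}\right\}=3\cdot2^L-1 .
$$
For other values of $K$, append empty occasions. This adds the same amount to each individual's contribution to $M_\cdot$ and leaves the fiber unchanged. The case $L=1$ is example (2).

## 5 Example: Refining or Relaxing the Summary

There are two natural ways to avoid large moves. The data holder can report $M_1,\dots,M_K$ separately, which given $f$ is equivalent to reporting $u$. Alternatively, the analyst can let the chain visit data sets with a different value of $M_\cdot$. The second approach resembles that of Bunea and Besag (2000), who let the chain visit negative counts.

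**Theorem 3.**

*(i) The trades that preserve $u$ form a Markov basis for the summary $(f,n,u)$.*

*(ii) Any two data sets with summary $(f,n,M^*)$ are joined by a sequence of trades along which*
$$
M^*\le M_\cdot\le M^*+3K .
$$

*(iii) For every $K\ge5$ there are two data sets with a common summary $(f,n,M^*)$ such that every sequence of trades joining them visits a data set with $|M_\cdot-M^*|\ge\lfloor(K-3)/2\rfloor$.*

The tolerance in (ii) does not depend on the number of individuals, and it gives a valid sampler for every $K$. Extend a positive target distribution on $\mathcal F_y$ to positive weights on the data sets with the same $(f,n)$ and $M^*\le M_\cdot\le M^*+3K$. Run a Metropolis-Hastings chain that can propose every available trade, and keep only its visits to $\mathcal F_y$. By (ii), the whole fiber lies in one communicating class. The retained chain is therefore irreducible and has the required stationary distribution.

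Parts (i) and (ii) are proved in the supplementary materials. For (iii), put $g=\lfloor(K-3)/2\rfloor$ and consider these counts:

| History | $\{2\}$ | $\{g+2\}$ | $\{2g+3\}$ | $\{1,2\}$ | $\{1,g+2\}$ | $\{1,2g+3\}$ |
|---|---|---|---|---|---|---|
| $x$ | $g+1$ | $0$ | $g$ | $0$ | $2g+1$ | $0$ |
| $x'$ | $0$ | $2g+1$ | $0$ | $g+1$ | $0$ | $g$ |

The two summaries agree because $2(g+1)+g(2g+3)=(2g+1)(g+2)$. The vectors $u$ differ, so any sequence of trades from $x$ to $x'$ has a first trade that changes $u$.

This trade starts from $M_\cdot=M^*$ and changes the later of two first captures. That capture is on occasion $1$ exactly when $1\in S\cap T$, a condition that trades preserve. It must therefore move between two of the occasions $2$, $g+2$ and $2g+3$. Hence $M_\cdot$ changes by at least $g$.

## 6 Discussion

We have shown that the summary studied by SB2015 requires exponentially large moves and has fibers as complicated as general integer programs. Both features disappear if the numbers of marked individuals are reported separately: trades then form a Markov basis. This is a computational reason to publish $u$ along with $n$ and $f$, although it must be weighed against the additional disclosure.

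Our lower bound also applies to dynamic Markov bases, such as those of Dobra (2012) and Bonner et al. (2016). A sampler that stays in the fiber of Section 4 must replace every history in one step, however its proposals are generated.

These are worst-case results. The hard examples have the smallest $M_\cdot$ allowed by the other statistics, and typical data may behave much better. Theorem 3 establishes irreducibility but gives no bound on the mixing time or on the frequency of visits to the fiber. We have also not determined the best constant in the exponent of Theorem 2.

## Supplementary Materials

### A Proof of Theorem 1

**Slots.** Let $\beta_i=\sum_eB_{ei}\ge1$, so that $s=\sum_i(\beta_i+1)$. We use three consecutive zones.

- Zone I has $s-1$ slots of cost $0$.
- Zone II has $s$ slots. For $i=1,\dots,m$ in turn, it contains a slot $g_i$ followed by a block $G_i$ of $\beta_i$ slots. Divide the slots of these blocks into classes $C_1,\dots,C_p$ with $|C_e\cap G_i|=B_{ei}$, and put $C_{p+1}=\{g_1,\dots,g_m\}$. The slots in $C_e$ have cost $e$.
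- Zone III has $s$ slots, in consecutive blocks $D_1,\dots,D_m$. Block $D_i$ has $\beta_i+1$ slots of cost $p+1+i$.

Then $\ell=2s$ is the first slot of zone III. For any slot $j<\ell$, at most $s-1$ later slots have cost at most $v_j$, because they must lie in the same zone. A cheapest set of $s$ slots beginning at $j+1$ therefore contains a slot of cost greater than $v_j$. Replacing that slot by $j$ shows that $\sigma_j<\sigma_{j+1}$, so (3) holds.

All costs lie between $0$ and $s+1$, and $s\ge4$. Hence $K\le2s(s+1)+s\le3s^2$.

**Admissible histories.** For $e=1,\dots,p+1$, put $h_e=1+|C_1|+\dots+|C_{e-1}|$. These are distinct slots of zone I, since the classes are nonempty and $h_{p+1}=s-m+1\le s-1$. Let $\Lambda$ consist of the $h_e$, the $g_i$, the first slot of each $G_i$, and $\ell$.

Completing each of these first slots as cheaply as possible gives exactly the following histories.

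- $U_{e,c}$, for $e\le p+1$ and $c\in C_e$, consists of zone I from $h_e$ onward, the classes $C_1,\dots,C_{e-1}$, and $c$.
- $P_i$, for $i\le m$, consists of zone II from $g_i$ onward and the blocks $D_1,\dots,D_{i-1}$. The history $P_{m+1}$ is zone III.
- $Q_{i,d}$, for $i\le m$ and $d\in D_i$, is $P_i$ with $g_i$ replaced by $d$.

**The summary.** Put $\kappa_e=|C_e|W-b_e$ for $e\le p$, and $\kappa_{p+1}=W$. These numbers sum to $(s-m)W$. Set $f_s=r=(s+1)W$ and all other $f_k=0$. Use the following occasion totals.

| Occasion | Total |
|---|---|
| slot $h$ of zone I | $\sum_{e:\,h_e\le h}\kappa_e$ |
| $g_i$ | $iW$ |
| a slot of $G_i\cap C_e$ | $(i+1)W+\sum_{e'>e}\kappa_{e'}$ |
| a slot of $D_i$ | $(m+1-i)W$ |
| any other occasion | $0$ |

Define $M_\cdot$ by equality in (4). By Lemma 1, $\mathcal F_y$ consists of the data sets of $r$ admissible histories with these totals.

**Solving the constraints.** Let $x\in\mathcal F_y$, and write $x(S)$ for $x_S$. The totals in zone I are equivalent to
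$$
\sum_{c\in C_e}x(U_{e,c})=\kappa_e,\qquad e=1,\dots,p+1. \tag{5}
$$
Thus $(m+1)W$ individuals have a history of type $P$ or $Q$.

A slot $d\in D_i$ belongs to $Q_{i,d}$, to all histories of type $P$ or $Q$ with index greater than $i$, and to no others. The slots of $D_i$ have equal totals, so $x(Q_{i,d})$ has a common value $z_i$ for $d\in D_i$. It follows that the number of individuals of type $P$ or $Q$ with index at most $i$ is
$$
(m+1)W-\{(m+1-i)W-z_i\}=iW+z_i .
$$
Among individuals of these two types, these are exactly the ones caught on any given slot of $G_i$. Removing the $(\beta_i+1)z_i$ individuals with a history $Q_{i,d}$ leaves the $iW-\beta_iz_i$ who are caught on $g_i$.

Taking differences, and then using the totals in zone II, gives
$$
\begin{aligned}
x(Q_{i,d})&=z_i, & x(P_i)&=W-\beta_iz_i-z_{i-1},\qquad x(P_{m+1})=W-z_m,\\
x(U_{p+1,g_i})&=\beta_iz_i,\qquad & x(U_{e,c})&=W-z_i\quad(c\in G_i\cap C_e),
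\end{aligned} \tag{6}
$$
where $z_0=0$. Thus $z$ determines $x$. For $e\le p$, equation (5) becomes $|C_e|W-(Bz)_e=\kappa_e$, which is $(Bz)_e=b_e$.

Conversely, suppose that $z\in\mathbb N^m$ and $Bz=b$. Summing the equations gives $\sum_i\beta_iz_i=W$. All counts in (6) are therefore nonnegative, and (5) holds for every $e$, including $p+1$. The counts of types $P$ and $Q$ with index at most $i\le m$ sum to $iW+z_i$, and all counts of these types sum to $(m+1)W$. This gives the required value of $r$ and the totals in zones II and III.

Take $H_i=Q_{i,d}$ for any one $d\in D_i$. Every step of the construction takes polynomial time. $\square$

### B Proof of Theorem 3(i) and the upper bound in Theorem 2

The connectivity statement in the next lemma is known (see Fout et al., 2020). We reprove it by a greedy argument in the manner of Ryser (1957), because we also need to control the list that the argument produces. That bound is similar in spirit to bounds on the number of preemptions in a schedule (Gonzalez and Sahni, 1978).

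**Lemma 2.** *Fix integers $K\ge k_1\ge\dots\ge k_r\ge0$ and $0\le\mu_1\le\dots\le\mu_K\le r$, and totals $c_1,\dots,c_K$. Let $\mathcal C$ be the class of lists $(S_1,\dots,S_r)$ of subsets of $\{1,\dots,K\}$ such that $|S_i|=k_i$, occasion $j$ occurs $c_j$ times, and $j\in S_i$ only if $i\le\mu_j$. If $\mathcal C$ is nonempty, then it is connected by swaps within $\mathcal C$, and it contains a list with*
$$
\sum_{i<r}|S_i\triangle S_{i+1}|\le5K .
$$

*Proof.* Start from any member of $\mathcal C$ and treat the occasions in increasing order. At occasion $j$, let $\rho_i=|S_i\cap\{j,\dots,K\}|$. Among the indices $i\le\mu_j$, select the $c_j$ with largest $\rho_i$, breaking ties in favor of smaller $i$.

Suppose that a selected index $i$ has $j\notin S_i$. Then some unselected $i'\le\mu_j$ has $j\in S_{i'}$. Since $\rho_i\ge\rho_{i'}$, there is $j'>j$ in $S_i\setminus S_{i'}$. Swapping $j$ and $j'$ keeps the list in $\mathcal C$, because $\mu_{j'}\ge\mu_j$.

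Repeating this places $j$ in exactly the selected sets, without changing earlier occasions. The resulting list depends only on $k$, $\mu$ and $c$, which proves connectivity.

For the bound, write $\operatorname{TV}(\rho)=\sum_{i<r}|\rho_{i+1}-\rho_i|$. Let $\chi$ be the indicator vector of the indices selected at occasion $j$. There are integers $q$ and $a$ such that
$$
\chi_i=\begin{cases}\mathbf 1(\rho_i\ge q),&i\le a,\\ \mathbf 1(\rho_i\ge q+1),&a<i\le\mu_j,\\ 0,&i>\mu_j.\end{cases}
$$
Within each of these three blocks, both $\chi_i$ and $\rho_i-\chi_i$ are nondecreasing functions of the integer $\rho_i$. For adjacent indices in the same block, their absolute changes therefore add up to the absolute change in $\rho$. At each of the two boundaries, the excess is at most $2$. Hence
$$
\operatorname{TV}(\chi)+\operatorname{TV}(\rho-\chi)\le\operatorname{TV}(\rho)+4 .
$$
The vector $\rho-\chi$ is the value of $\rho$ at the next occasion. Summing over $j$ gives
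$$
\sum_{i<r}|S_i\triangle S_{i+1}|\le\operatorname{TV}(k)+4K\le5K.\qquad\square
$$

**Proof of Theorem 3(i).** Suppose that two histories satisfy $t(S)<t(T)$ and $|S|<|T|$. Since $t(S)\notin T$, the set $T\setminus(S\cup\{t(T)\})$ has at least $|T|-|S|$ elements. Transfer that many of them from $T$ to $S$.

This trade exchanges the two sizes, preserves both first captures, and strictly decreases $\sum_Sx_S\,t(S)|S|$. After finitely many such trades, the histories can be listed so that
$$
t(S_1)\le\dots\le t(S_r),\qquad |S_1|\ge\dots\ge|S_r| . \tag{7}
$$
Both sequences in (7) are determined by $(f,u)$. Remove the first capture from each history and apply Lemma 2 with
$$
k_i=|S_i|-1,\qquad\mu_j=M_j,\qquad c_j=n_j-u_j.
$$
When the first captures are restored, the swaps in the lemma become trades that preserve $u$. $\square$

Restoring the first captures adds at most $2K$ to the sum in Lemma 2. Thus every data set is joined, by trades inside its fiber, to a list satisfying (7) and
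$$
\sum_{i<r}|S_i\triangle S_{i+1}|\le7K . \tag{8}
$$

**Proof of the upper bound in Theorem 2.** It suffices to connect two data sets $x,x'$ in the same fiber whose lists satisfy (7) and (8). Let $A'$ consist of the columns of $A_K$ used by either list. By (8), it has $h\le14K+2$ columns.

Consider a minor of $A'$ of order $q\le2K+1$. Assign each of its columns to a position at which that history occurs in one of the two lists. Within each list, keep the first chosen column and replace the others by differences of consecutive chosen columns. This does not change the absolute value of the determinant.

For one list, the $\ell_1$ norms of the resulting columns sum to at most $12K$:

- the first column contributes at most $2K$;
- the differences contribute at most $7K$ in the rows for $n$, by (8) and the triangle inequality;
- they contribute at most $2K$ in the rows for $f$ and at most $K$ in the row for $M_\cdot$, by (7).

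Hadamard's inequality and the arithmetic-geometric mean inequality bound the absolute value of the minor by $(24K/q)^q$. This expression increases with $q$ for $q\le2K+1$, so it is at most $\Delta=12^{2K+1}$.

We finish with the standard circuit argument (Sturmfels, 1996, Chapter 4). A circuit is a primitive integer vector in $\ker A'$ with minimal nonempty support. By Cramer's rule, its $\ell_1$ norm is at most $(2K+2)\Delta$. Repeatedly subtracting the largest possible multiple of a sign-compatible circuit gives
$$
x'-x=\sum_{a=1}^{h'}\lambda_a\gamma_a,\qquad h'\le h,\quad\lambda_a\ge0,
$$
where every nonzero entry of each circuit $\gamma_a$ has the same sign as the corresponding entry of $x'-x$.

Split this sum into $\lfloor\lambda_a\rfloor$ copies of each $\gamma_a$ and the remainder $\sum_a(\lambda_a-\lfloor\lambda_a\rfloor)\gamma_a$. Every piece is an integer move with $\ell_1$ norm at most $h(2K+2)\Delta$.

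By sign compatibility, adding the pieces one at a time keeps each count between its values in $x$ and $x'$. The degree of a move is half its $\ell_1$ norm, so each piece has degree at most $(14K+2)(K+1)\Delta$. $\square$

### C Proof of Theorem 3(ii)

Let $x,x'$ have summary $(f,n,M^*)$. We first find a path on which $M_\cdot$ is never much greater than $M^*$. We then raise the parts of the path that fall below $M^*$.

**Step 1: a path with $M_\cdot\le M^*+K$.** Using trades that preserve $u$, arrange both lists as in (7). They then have the same sizes $k_1\ge\dots\ge k_r$.

For a nondecreasing vector $\mu\in\mathbb N^K$ with $\mu_K=r$, let $\mathcal C(\mu)$ be the class in Lemma 2 with these sizes and with totals $n$. In any member, at most $\mu_j$ individuals are caught by occasion $j$. Hence
$$
M_\cdot\le\mu_1+\dots+\mu_{K-1}. \tag{9}
$$
By the max-flow min-cut theorem, $\mathcal C(\mu)$ is nonempty exactly when every set of occasions $J=\{j_1>\dots>j_q\}$ satisfies
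$$
\sum_{j\in J}n_j\;\le\;\sum_{i=1}^r\min\bigl(k_i,\ |\{j\in J:i\le\mu_j\}|\bigr)\;=\;\sum_{a=1}^q\min(F_a,\mu_{j_a}), \tag{10}
$$
where $F_a=|\{i:k_i\ge a\}|$. The equality follows by counting the pairs $(i,a)$ with $a\le k_i$ and $i\le\mu_{j_a}$. The last expression in (10) is concave and nondecreasing in $\mu$.

Now let $\mu_j$ and $\mu'_j$ be the numbers caught by occasion $j$ in $x$ and $x'$. Then $x\in\mathcal C(\mu)$ and $x'\in\mathcal C(\mu')$. For $0\le\lambda\le1$, put
$$
\mu(\lambda)=\lceil(1-\lambda)\mu+\lambda\mu'\rceil,
$$
rounding each coordinate. This vector is nondecreasing, has last coordinate $r$, and satisfies (10). So $\mathcal C(\mu(\lambda))$ is nonempty. It is connected by Lemma 2, and its members have $M_\cdot\le M^*+K$ by (9).

The function $\mu(\lambda)$ is constant between finitely many breakpoints. At a breakpoint $\lambda_0$ we have $\mu(\lambda_0)\le\mu(\lambda)$ for all nearby $\lambda$. The class at $\lambda_0$ is therefore contained in the classes on either side. The union of all these classes is connected, and it contains $x$ and $x'$.

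**Step 2: an order with a unique local maximum.** Put $h_j(S)=|S\cap\{1,\dots,j\}|$, and define
$$
V_j=\sum_Sx_S\,h_j(S)^2,\qquad Z=\sum_Sx_S\Bigl\{\sum_jh_j(S)\Bigr\}^2 .
$$
Order data sets lexicographically by
$$
(M_\cdot,\,-V_{K-1},\dots,-V_1,\,Z,\,x).
$$
This is a total order. All its coordinates are linear in $x$, so a comparison is unchanged when the same individuals are added to both sides. Call a trade *improving* if it moves up in this order.

We claim that exactly one data set with any given feasible $(f,n)$ has no improving trade. The largest data set has this property, so only uniqueness needs proof. Consider any data set with no improving trade.

First, it cannot contain histories $S,T$ with $j\in T\setminus S$ and $h_j(S)>h_j(T)$. Otherwise $h_{j-1}(S)\ge h_{j-1}(T)+2$, so $S\setminus T$ contains an occasion $e<j$ other than $t(S)$. Swap $e$ and $j$. This preserves $t(S)$ and does not increase $t(T)$, so it does not decrease $M_\cdot$. It also preserves $V_{j'}$ for $j'\ge j$ and strictly decreases $V_{j-1}$. The swap would therefore be improving.

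It follows that the multiset of values of $h_{j-1}$ is obtained by subtracting one from the $n_j$ largest values of $h_j$. The multiset for $h_K$ is given by $f$, so all these multisets are determined by $(f,n)$.

Second, any two sequences $h(S)$ and $h(T)$ in the data set are comparable coordinatewise. Otherwise, replace them by their coordinatewise maximum and minimum. These also have increments in $\{0,1\}$, so they define two histories. The pair of values at each $j$ is unchanged, so the replacement is a trade and preserves every $V_j$. It also preserves $M_\cdot$, which counts the positive values of $h_j$ over individuals and $j<K$. It strictly increases $Z$, and so would be improving.

The sequences thus form a chain with a known multiset in each coordinate. This determines the data set and proves the claim. In particular, any two data sets with the same $(f,n)$ lead by improving trades to a common data set.

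**Step 3: raising the path.** We use the local replacement argument of Newman (1942). Take the path from Step 1 and omit any step that leaves the data set unchanged.

Suppose that the path visits a data set with $M_\cdot<M^*$. Choose an occurrence of its least element $w$ in the order above. Then $M_\cdot(w)<M^*$, so $w$ is not an endpoint. Its two neighbors $w'$ and $w''$ are both greater than $w$.

The trades from $w$ to these neighbors together involve at most four individuals. Apply Step 2 to those individuals, holding all others fixed. This leads from both $w'$ and $w''$ to a common data set by improving trades. We can therefore replace the segment $w',w,w''$ by a path whose elements are all greater than $w$.

The earliest first capture among the individuals involved is fixed by their occasion totals. Each of the other first captures, of which there are at most three, changes by at most $K-1$. Throughout the replacement path,
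$$
M_\cdot\le M_\cdot(w)+3(K-1)<M^*+3K .
$$
Each replacement removes one occurrence of the least element and introduces only greater elements. There are finitely many data sets with the given $(f,n)$, so the process terminates. The final path satisfies $M^*\le M_\cdot\le M^*+3K$. $\square$
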